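# When Does Finite Fisher Information Imply Local Asymptotic Normality in Group-Type Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In location and scale models, finiteness of Huber's variational Fisher information implies $L_2$-differentiability and local asymptotic normality (LAN), whatever the central distribution. We determine all real-analytic families of transformations with this property at a given parameter. The necessary and sufficient condition is a pointwise bound for the velocity fields of the family in terms of their commutators.

If the condition fails, finite information still gives a Hölder bound for the Hellinger distance. The sharp exponent is rational and can be read off from the commutators. It is zero in the correlation model.

We also show that, for a fixed central distribution, the parameters with finite information form an analytic set. On a connected parameter set, finiteness on a set of positive measure therefore implies that the information is analytic and that LAN holds everywhere.

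The central distribution may be singular. It is arbitrary for affine families and on compact sample spaces, and has compact support otherwise.

## 1. Introduction

### 1.1. Motivation

A location model is $L_2$-differentiable exactly if the variational Fisher information of its central distribution is finite (Hájek, 1972; Huber, 1981, Thm. 4.2). The same holds for scale (Swensen, 1980; Ruckdeschel and Rieder, 2010). For actions of Lie groups, Fisher information and $L_2$-differentiability are related in Marques and San Martin (1992).

Ruckdeschel (2010) carries Huber's definition over to models $P_\theta=\tau_\theta F$ in which the diffeomorphisms $\tau_\theta$ need not form a group. He obtains the equivalence with LAN for multivariate location and scale, but not for his correlation model, and sees little scope for his proof beyond affine groups (Remark 6.3 there). He also observes that finiteness may depend on the parameter (Remark 4.3(c)). The general criterion available outside group models requires densities that are absolutely continuous in $\theta$ and an information that is finite and continuous in $\theta$ (Le Cam, 1986, Sec. 17.3).

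This suggests two questions. For which families $(\tau_\theta)$ does finite information at one parameter $\theta_0$ imply LAN there, for every $F$? And how can finiteness depend on $\theta$?

We answer both for analytic families. Information at $\theta_0$ only involves the velocity fields $X_1,\dots,X_p$ of the family at $\theta_0$. It turns out that LAN follows exactly if the velocities at nearby $\theta$ are combinations of commutators of the $X_i$, where a commutator of length $\ell$ has a coefficient $O(|\theta-\theta_0|^{\ell-1})$. This can happen although the information is infinite at almost every other parameter. As to the second question, the possible sets of finiteness are, locally, just the zero sets of analytic functions.

The weighting of commutators goes back to Hörmander (1967) and Nagel, Stein and Wainger (1985). For fields whose commutators do not span, see Montanari and Morbidelli (2011). The closest relative of our condition is the notion of *control* used by Stein and Street (2012) as a sufficient condition for boundedness of singular Radon transforms. They also use Noetherianity and analytic division. Their notion bounds all scaled derivatives of the coefficients, whereas ours requires no regularity of them and is shown to be necessary as well.

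### 1.2. Organization of the Paper

Section 2 fixes the model, and Section 3 lists examples. Section 4 contains the criterion, Theorem 4.1, and the sharp rates, Theorem 4.2. Both are evaluated for the examples in Section 5. Section 6 treats the dependence on the parameter. Appendix A provides tools from analytic geometry, and Appendix B contains the proofs.

**Remark 1.1.** We do not use Theorem 4.4 of Ruckdeschel (2010), whose assertion that finite information gives a density needs further hypotheses for $k>1$. In Example 3.3 below, $F=\mathcal N(0,1)\otimes\frac12(\delta_{-1}+\delta_1)$ has information $1$ at $\theta=0$. It is singular and does not charge the zeros of the velocity field. So our proofs have to cover singular $F$.

## 2. Setup

### 2.1. Notation

The sample space $M$ is either $\mathbb R^k$ or a compact $k$-dimensional analytic submanifold of some $\mathbb R^d$, without boundary. Its volume measure is $\lambda$. A *ball* is a closed ball about $0$ if $M=\mathbb R^k$, and is $M$ itself otherwise. We write $K\Subset K'$ for $K\subset\operatorname{int}K'$. *Test functions* are the elements of $C_c^\infty(M)$.

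A vector field $Z$ acts by $Z\varphi=d\varphi\,Z$, and $e^Z$ is its flow at time one. The Hellinger distance of finite measures is $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|$. The closed unit ball of $\mathbb R^p$ is $\mathbb D$. Constants $C$ may change from line to line, and $a\asymp b$ means $C^{-1}a\le b\le Ca$.

### 2.2. Model Definition

Let $\Theta\subset\mathbb R^p$ be open, and let $\tau_\theta$, $\theta\in\Theta$, be diffeomorphisms of $M$ with inverses $\iota_\theta$. For a central distribution $F$, the model consists of the image measures $P_\theta=\tau_\theta F$. The *velocity fields* are
$$D_{\theta,j}=(\partial_x\tau_\theta)^{-1}\partial_{\theta_j}\tau_\theta=-(\partial_{\theta_j}\iota_\theta)\circ\tau_\theta,\qquad j=1,\dots,p. \tag{2.1}$$

**Definition 2.1.** For a smooth vector field $Z$, let $\mathcal I(F;Z)$ be the least $c\ge0$ such that
$$\Big(\int Z\varphi\,dF\Big)^2\le c\int\varphi^2\,dF\qquad\text{for all test functions }\varphi,$$
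or $\infty$ if there is none. The information at $\theta$ is *finite* if $\mathcal J_\theta(F):=\sum_j\mathcal I(F;D_{\theta,j})<\infty$.

This is Definition 4.2 of Ruckdeschel (2010), with compactly supported test functions as in Huber (1981). The additional term $V$ in that definition vanishes by Liouville's formula.

By Riesz–Fréchet, $\mathcal I(F;Z)<\infty$ iff there is a score $\Lambda_Z\in L_2(F)$ with $\int Z\varphi\,dF=\int\varphi\Lambda_Z\,dF$. Then $\mathcal I(F;Z)=\int\Lambda_Z^2\,dF$. The score is linear in $Z$, and for test functions $g$,
$$\Lambda_{gZ}=g\Lambda_Z-Zg. \tag{2.2}$$
The *information matrix* $\mathcal I_\theta(F)$ is the Gram matrix of the scores of the $D_{\theta,j}$.

The model is *$L_2$-differentiable* at $\theta$ if, for some $\Lambda\in L_2^p(P_\theta)$,
$$\big\|\sqrt{dP_{\theta+t}}-(1+\tfrac12t^\top\Lambda)\sqrt{dP_\theta}\big\|=o(|t|).$$
It is *LAN* at $\theta$ if, for some centered $\Lambda\in L_2^p(P_\theta)$ and each fixed $t$,
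$$\log\frac{dP^n_{\theta+t/\sqrt n}}{dP_\theta^n}=\frac1{\sqrt n}\sum_{i=1}^nt^\top\Lambda(x_i)-\frac12\int(t^\top\Lambda)^2dP_\theta+o_{P_\theta^n}(1).$$

### 2.3. Assumptions

Except in Remark 6.3, we assume:

- **(A)** The map $(\theta,x)\mapsto\tau_\theta(x)$ is real-analytic.
- **(S)** Central distributions have compact support.

**Remark 2.2.** Assumption (S) is void for compact $M$. It is no restriction for *affine* $\tau_\theta$ on $\mathbb R^k$ either, provided we take for $M$ the projective space $\mathbb{RP}^k\supset\mathbb R^k$, to which the family extends analytically.

This does not change the information. Indeed, let $\varphi\in C^\infty(\mathbb{RP}^k)$, and let $\zeta\in C_c^\infty(\mathbb R^k)$ equal $1$ near $0$. Then $\varphi\,\zeta(\cdot/n)\in C_c^\infty(\mathbb R^k)$. For an affine field $Z$, the functions $Z[\zeta(\cdot/n)]$ are uniformly bounded and tend to $0$, so dominated convergence applies.

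### 2.4. Commutators

Fix $\theta_0$ and put $X_j=D_{\theta_0,j}$. A *commutator of length $\ell$* is a field $[X_{i_1},[X_{i_2},\dots,X_{i_\ell}]\dots]$. The $X_j$ themselves have length one. Our condition at $\theta_0$ is:

- **(B)** For every ball $K$ there are a constant $C$ and commutators $X_1,\dots,X_q$, of lengths $\ell_1,\dots,\ell_q$, such that for all $\theta$ in a neighborhood of $\theta_0$, all $x\in K$ and all $j$, there are numbers $c_l$ with
$$D_{\theta,j}(x)=\sum_{l=1}^qc_lX_l(x),\qquad |c_l|\le C|\theta-\theta_0|^{\ell_l-1}. \tag{2.3}$$

In the setting of Remark 2.2, (B) means, by continuity, that (2.3) holds uniformly in $x\in\mathbb R^k$.

We also need a quantitative version. Given $K$, Lemma A.1 provides $m$ such that, near $K$, all commutators are smooth combinations of those of length at most $m$. Let $\mathfrak n$ be the free nilpotent Lie algebra of step $m$ on generators $\mathsf x_1,\dots,\mathsf x_p$. Complete these by commutators to a basis $\mathsf x_1,\dots,\mathsf x_q$, which identifies $\mathfrak n$ with $\mathbb R^q$. Let $X_1,\dots,X_q$ be the corresponding fields. For $r>0$ and a tangent vector $v$ at $x$, put
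$$Y_r=(r^{\ell_1}X_1,\dots,r^{\ell_q}X_q),\qquad |v|_{x,r}=\min\{|b|:\ Y_r(x)b=v\}\in[0,\infty].$$
Then $|v|_{x,cr}\le c^{-1}|v|_{x,r}$ for $c\ge1$. For small $h>0$ define
$$\rho_K(h)=1\wedge\inf\big\{r\ge h:\ h\,|D_{\theta,j}(x)|_{x,r}\le1\ \text{ for all }x\in K,\ |\theta-\theta_0|\le h,\ j\le p\big\}. \tag{2.4}$$
Another choice of $m$ or of the basis changes $|v|_{x,r}$, $r\le1$, by bounded factors only, and hence the same is true of $\rho_K$. Condition (B) is equivalent to $\rho_K(h)=O(h)$ for all $K$.

## 3. Examples

**Example 3.1 (submodels of a group model).** Let a Lie group with Lie algebra $\mathfrak g$ act analytically, and let $\tau_\theta=g(\theta)$ for an analytic map $g$ into the group. Then $D_{\theta,j}$ is the field induced by $g^{-1}\partial_{\theta_j}g\in\mathfrak g$.

**Example 3.2 (location and scale of dependent vectors).** One observation is a tuple $(x_1,\dots,x_s)$ of vectors, and $\tau_\theta(x)=(\mu+\Sigma x_i)_{i\le s}$, where $\theta=(\mu,\Sigma)$ and $\Sigma=\Sigma^\top\succ0$. For $s=1$ this is the multivariate location and scale model.

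**Example 3.3 (correlation).** Let $\tau_\theta(x)=(\sqrt{1-\theta^2}\,x_1+\theta x_2,\ x_2)$ for $|\theta|<1$. Then
$$D_\theta=(1-\theta^2)^{-1}\big(\sqrt{1-\theta^2}\,x_2-\theta x_1\big)\,\partial_1 .$$

**Example 3.4 (curved shear).** For integers $a,b\ge2$ let $\tau_\theta(x)=(x_1+\theta_1,\ x_2+\theta_2x_1^{b-1}+\theta_1^a)$ and $\theta_0=0$. Then $X_1=\partial_1$, $D_{\theta,2}=X_2=x_1^{b-1}\partial_2$, and
$$D_{\theta,1}=X_1-\theta_2[X_1,X_2]+a\theta_1^{a-1}\partial_2 .$$

## 4. Main Theorem

**Theorem 4.1.** *For $\theta_0\in\Theta$ the following statements are equivalent.*

1. *For every $F$ with finite information at $\theta_0$, the model is $L_2$-differentiable at $\theta_0$.*
2. *For every $F\ll\lambda$ with finite information at $\theta_0$, the model is LAN at $\theta_0$.*
3. *For every $F\ll\lambda$ with finite information at $\theta_0$ and every $t\in\mathbb R^p$, we have $H(P_{\theta_0+t/\sqrt n},P_{\theta_0})=O(n^{-1/2})$.*
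4. *Condition (B) holds at $\theta_0$.*

*In this case the $L_2$-derivative is $(\Lambda_{X_j}\circ\iota_{\theta_0})_{j\le p}$.*

The next theorem says what finite information yields in general.

**Theorem 4.2.** *For every ball $K$ there is a rational $\alpha_K\in[0,1]$ with $\rho_K(h)\asymp h^{\alpha_K}$ as $h\to0$. Let $K\Subset K'$ be balls.*

*(a) There is $C$ such that for all $F$ carried by $K$ and all $\theta\ne\theta_0$ near $\theta_0$,*
$$H(P_\theta,P_{\theta_0})\le C\sqrt{1+\mathcal J_{\theta_0}(F)}\;|\theta-\theta_0|^{\alpha_{K'}} .$$

*(b) Assume that not all $X_j$ vanish identically. Let $0<h_n\to0$ be such that $\sqrt n\,h_n^{\alpha_K}$ is unbounded. Then there are $t\in\mathbb D$ and $F\ll\lambda$, carried by $K'$ and with finite information at $\theta_0$, such that $P^n_{\theta_0+h_nt}$ and $P^n_{\theta_0}$ are asymptotically singular along a subsequence.*

**Remark 4.3.** (a) For compact $M$, and thus for affine families, there is a single exponent $\alpha=\alpha_M$, and the two bounds match. If $\alpha>0$, then $n^{-1/(2\alpha)}$ is the exact limit of resolution under finite information. If $\alpha=0$, there is no limit. LAN is guaranteed iff $\alpha=1$.

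(b) If the $X_i$ and $[X_i,X_j]$ span every tangent space, then (B) holds however the family is curved, since $D_{\theta,j}-X_j=O(|\theta-\theta_0|)$.

(c) For $p=1$, (B) says that $D_\theta$ is a locally bounded multiple of $D_{\theta_0}$.

## 5. The Criterion in Examples

**Example 5.1 (submodels of a group model).** Let $\mathfrak g_\ell\subset\mathfrak g$ be spanned by the commutators of length at most $\ell$ of the elements $g^{-1}\partial_{\theta_j}g\,(\theta_0)$. These spaces eventually stabilize. So (B) holds if, for all $\ell$, the Taylor coefficients of order $\ell-1$ of $g^{-1}\partial_{\theta_j}g$ at $\theta_0$ lie in $\mathfrak g_\ell$. If some point has a discrete stabilizer, evaluating (2.3) there shows that this is also necessary. For instance, the curved location model $x+\gamma(\theta)$ satisfies (B) iff $\gamma$ stays in its tangent plane near $\theta_0$.

**Example 5.2 (location and scale of dependent vectors).** Here $\mathfrak g_1$ consists of the translations and the matrices $\Sigma_0^{-1}S$ with $S$ symmetric. The latter space is conjugate to the space of symmetric matrices, whose commutators span the skew ones. Hence $\mathfrak g_2$ is the whole affine algebra. So finite information at $\theta_0$ implies LAN at $\theta_0$, for all $s$ and all $F$.

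**Example 5.3 (correlation).** The field $D_\theta$ vanishes exactly on a line which turns with $\theta$. On the line belonging to $\theta_0$ we have $|D_\theta(x)|_{x,r}=\infty$ for $x\neq0$ and $\theta\ne\theta_0$. Thus $\alpha_K=0$ at every $\theta_0$. Finite information at $\theta_0$ does not imply LAN, even for compactly supported densities. It is compatible with arbitrarily fast detection along a subsequence.

**Example 5.4 (curved shear).** The commutators of length $\ell\ge2$ are multiples of $x_1^{b-\ell}\partial_2$, and they vanish for $\ell>b$. At $x_1=0$, the direction $\partial_2$ therefore needs length $b$. This gives $\rho_K(h)\asymp\max(h,h^{a/b})$, that is,
$$\alpha_K=\min(1,a/b).$$
Together with Example 5.3, every rational number in $[0,1]$ occurs.

Now let $a=b=2$, so that (B) holds. Take $u\in C_c^\infty((1,2)^2)$ with $\int u^2=1$, and $r_n=2^{-n}$. Let $F$ be the mixture of the densities $r_n^{-3}u^2(x_1/r_n,x_2/r_n^2)$ with weights proportional to $r_n^3$. The components have disjoint supports. Their information is of order $r_n^{-2}$ along $X_1$ and $X_2$, and of order $r_n^{-4}$ along $\partial_2$. Hence the model is $L_2$-differentiable at $0$, although its information is infinite off the line $\theta_2=2\theta_1$.

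## 6. Dependence on the Parameter and Consequences for LAN

Let $\Theta_F=\{\theta:\mathcal J_\theta(F)<\infty\}$.

**Theorem 6.1.** *For every $F$, each point of $\Theta$ has a neighborhood $W$ such that $\Theta_F\cap W$ is the zero set of an analytic function on $W$. On this set, $\theta\mapsto\mathcal I_\theta(F)$ is the restriction of an analytic function on $W$.*

Consequently the equivalence of finite information, $L_2$-differentiability and LAN at *all* parameters (Ruckdeschel, 2010, Prop. 6.2) needs neither a group nor condition (B).

**Corollary 6.2.** *If $\Theta$ is connected, then for every $F$ the following statements are equivalent.*

1. *$\Theta_F$ has positive Lebesgue measure. (For $p=1$ it suffices that it accumulates in $\Theta$.)*
2. *$\mathcal I_\theta(F)$ is finite and analytic on all of $\Theta$.*
3. *The model is $L_2$-differentiable at every parameter.*
4. *The model is LAN at every parameter.*

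**Remark 6.3.** (a) *Every zero set occurs.* For analytic $g$ on $\Theta$, let $\tau_\theta(x,y)=(x+\theta,\ y+g(\theta)^2x_1)$ on $\mathbb R^p\times\mathbb R$. Then
$$D_{\theta,j}=\partial_{x_j}+\big(x_1\partial_j(g^2)-\delta_{1j}g^2\big)\partial_y .$$
Let $F$ be the product of a law with root density in $C_c^\infty(\mathbb R^p)$ and the uniform law on $[0,1]$. Because of the jumps in $y$, the information is finite iff all coefficients of $\partial_y$ vanish. So $\Theta_F=\{g=0\}$.

(b) *Assumption (S) cannot be dropped for non-affine families.* Let $\tau_\theta(x)=(x_1,x_2+e^{\theta x_1})$, and let $F$ be the product of the standard Laplace and normal laws. Then $\mathcal I_\theta(F)=\frac12\int x^2e^{2\theta x-|x|}dx$, and $\Theta_F=(-\frac12,\frac12)$.

(c) *Smoothness cannot replace (A).* Take $\beta\in C_c^\infty((\frac12,2))$ with $\beta(1)=1$. Let $\tau_\theta$ add $e^{-1/x_1}\beta(\theta/x_1)$ to $x_2$ if $x_1>0$, and let it fix $x$ otherwise. Put $F=\sum_{n\ge1}2^{-n}\delta_{8^{-n}}\otimes F_n$, where $F_n$ has finite location information and is carried by $(0,e^{-8^n})$. At each $\theta$ at most one component has nonzero velocity, so $\Theta_F=\mathbb R$. But $H^2(P_{8^{-n}},P_0)=2^{1-n}$, so LAN fails at $0$. We have no analogue of Theorem 4.1 for families that are merely smooth.

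## Appendix A. Analytic Functions and Flows

### A.1. Cited Results

**(N)** The ring $\mathbb R\{z\}$ of convergent power series is Noetherian. By Krull's theorem, each ideal $I$ equals $\bigcap_n(I+\mathfrak m^n)$, where $\mathfrak m$ is the maximal ideal.

**(Div)** Order the monomial vectors $z^\beta e_i$ lexicographically by $(|\beta|,i,\beta)$. The *initial monomial* of a nonzero element of $\mathbb R\{z\}^k$ is the least one occurring in it. Given finitely many nonzero $Z_l\in\mathbb R\{z\}^k$, every element of $\mathbb R\{z\}^k$ can be written as $\sum_lc_lZ_l+R$ with convergent $c_l$ and $R$, where no monomial of $R$ is a multiple of the initial monomial of any $Z_l$. This is the Grauert–Hironaka–Galligo division theorem (Galligo, 1979; Hauser and Müller, 1994).

**(O)** Call a set or function *definable* if it is given by a first-order formula in polynomials and in analytic functions restricted to compact cubes. By van den Dries (1986) and van den Dries and Miller (1996):

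- A definable family of nonempty sets has a definable selection.
- In a definable family of partial functions of one real variable, each domain splits into a uniformly bounded number of points and of open intervals on which the function is $C^1$ and monotone.
- A positive definable function on $(0,\varepsilon)$ is asymptotic at $0$ to $ch^\alpha$, with $c>0$ and $\alpha\in\mathbb Q$.

### A.2. Two Consequences of Noetherianity

The first lemma is well known; compare Stein and Street (2012).

**Lemma A.1.** *For every ball $K$ there is $m$ such that, near $K$, each commutator is a combination with smooth coefficients of those of length at most $m$.*

*Proof.* By (N), the module generated by the germs at $x$ of all commutators is generated by those of length at most some $m_x$. On some neighborhood of $x$, the finitely many commutators of length $m_x+1$ are then analytic combinations of shorter ones. On this neighborhood, the module generated by the shorter ones is stable under every $[X_i,\cdot]$, so it contains all commutators. Conclude by compactness and a partition of unity. ∎

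The second is a Remez–Bernstein inequality of the kind studied by Roytwarf and Yomdin (1997). For a matrix $Y$ let
$$|v|_Y=\min\{|b|:Yb=v\}=\sup\{\xi^\top v:|\xi^\top Y|\le1\}.$$

**Lemma A.2.** *Let $Q\subset\mathbb R^N$ be compact and convex with nonempty interior, $W$ a compact subset of an analytic manifold, $g$ an $\mathbb R^d$-valued function analytic near $Q\times W$, and $\kappa>0$. There is $C$ such that for all $w\in W$, all $Y$, and all Borel sets $T\subset Q$ of volume at least $\kappa$,*
$$\sup_{t\in Q}\Big(|g(t,w)|_Y+\sum_i|\partial_{t_i}g(t,w)|_Y\Big)\le C\sup_{t\in T}|g(t,w)|_Y .$$

*Proof.* Consider $\xi^\top g$ and make the unit vector $\xi$ part of $w$. By the dual formula for $|\cdot|_Y$, it then suffices to prove $\|g(\cdot,w)\|_{C^1(Q)}\le C\sup_T|g(\cdot,w)|$ for scalar $g$. If this fails, there are $w_n\to w_0$ and sets $T_n$ such that $f_n=g(\cdot,w_n)/\|g(\cdot,w_n)\|_{C^1(Q)}$ satisfies $\sup_{T_n}|f_n|\to0$.

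Fix $t_0\in Q$ and expand $g=\sum_\beta g_\beta(w)(t-t_0)^\beta$. By (N), the ideal of the germs $g_\beta$ at $w_0$ is generated by those with $|\beta|\le l$, for some $l$. By Krull's theorem, $g=\sum_{|\beta|\le l}g_\beta(w)c_\beta(t,w)$ with analytic germs $c_\beta$. So for large $n$, the $f_n$ extend holomorphically to a fixed polydisc $P$ about $t_0$, with
$$\sup_P|f_n|\le C\gamma_n,\qquad\gamma_n=\max_{|\beta|\le l}|\partial^\beta f_n(t_0)|.$$
The $\gamma_n$ are bounded. Otherwise Montel's theorem would give a limit of $f_n/\gamma_n$ which has a nonzero jet at $t_0$ and vanishes on $P\cap Q$, a set with nonempty real interior.

Cover $Q$ by finitely many such polydiscs of half the radius. Then a subsequence of $f_n$ converges in $C^1(Q)$ to an analytic function of norm one. Its zero set has volume at least $\kappa$, which is impossible. ∎

### A.3. Products of Flows

Fix a ball $K^*$ whose interior contains all balls under consideration, and take $m$ from Lemma A.1 for $K^*$. If $M=\mathbb R^k$, multiply $X_1,\dots,X_p$ by a test function equal to $1$ near $K^*$, so that their flows are global. Times and parameters will be so small that points starting in the balls under consideration stay in $K^*$, where the flows are analytic. For $a\in\mathbb R^p$ write $X_a=\sum_ia_iX_i$ and $\mathsf x_a=\sum_ia_i\mathsf x_i$.

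**Lemma A.3.** *Let $x$ range over a ball $K\Subset K^*$, and let $0<r\le r_0$ with $r_0$ small.*

*(a) For $a$ in a bounded set and $\phi=e^{rX_a}$, we have $\partial_x\phi(x)\,Y_r(x)=Y_r(\phi(x))\,G$. The matrices $G$ and $G^{-1}$ are smooth in $(a,x,r)$ up to $r=0$.*

*(b) There are indices $i_1,\dots,i_N$, including each of $1,\dots,p$, and a closed cube $Q\subset\mathbb R^N$ such that*
$$E_s=e^{s_NX_{i_N}}\circ\dots\circ e^{s_1X_{i_1}}$$
*satisfies, for $t\in Q$,*
$$\partial_t[E_{rt}(x)]=Y_r(E_{rt}(x))\,A,\qquad AA^+=\mathbb I_q, \tag{A.1}$$
*with matrices $A,A^+$ that are smooth in $(t,x,r)$ up to $r=0$. Moreover, uniformly,*
$$|\partial_xE_{rt}(x)\,v|_{E_{rt}(x),r}\asymp|v|_{x,r}. \tag{A.2}$$

*Proof.* (a) Column by column, $[rX_a,Y_r]=Y_r(\operatorname{ad}\mathsf x_a+rR)$ with $R$ smooth in $(a,x,r)$. For columns of length less than $m$ this is an identity of the free Lie algebra, without remainder. For those of length $m$ it follows from Lemma A.1.

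With $\phi_s=e^{srX_a}$ we have $\frac d{ds}\phi_s^*Y_r=\phi_s^*[rX_a,Y_r]$. Hence $(\partial_x\phi_s)^{-1}\,Y_r\circ\phi_s=Y_r\Gamma_s$, where
$$\dot\Gamma_s=\Gamma_s(\operatorname{ad}\mathsf x_a+rR\circ\phi_s),\qquad\Gamma_0=\mathbb I_q.$$
Take $G=\Gamma_1^{-1}$. At $r=0$ it equals $e^{-\operatorname{ad}\mathsf x_a}$.

(b) Part (a) and the chain rule give (A.2) and the first identity in (A.1). At $r=0$, the $j$-th column of $A$ is
$$e^{-t_N\operatorname{ad}\mathsf x_{i_N}}\cdots e^{-t_{j+1}\operatorname{ad}\mathsf x_{i_{j+1}}}\,\mathsf x_{i_j},$$
which does not depend on $x$. As in the usual proof of Chow's theorem (Krener, 1974), choose $N$, the indices and $t=t^0$ so that the span $\mathfrak s$ of these columns has maximal dimension.

Appending a factor with index $i$ and time $s$ replaces $\mathfrak s$ by $e^{-s\operatorname{ad}\mathsf x_i}\mathfrak s+\mathbb R\mathsf x_i$. Taking $s=0$ shows that every span of maximal dimension contains all generators. For general $s$, it follows that $e^{-s\operatorname{ad}\mathsf x_i}\mathfrak s$ is again such a span. By iteration, $\mathfrak s$ contains all vectors $e^{s_1\operatorname{ad}\mathsf x_{j_1}}\cdots e^{s_n\operatorname{ad}\mathsf x_{j_n}}\mathsf x_i$. Differentiation gives $\mathfrak s=\mathfrak n$.

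Append any missing indices with time $0$. Then $A$ has rank $q$ for $t$ in a small cube $Q$ about $t^0$ and small $r$. Put $A^+=A^\top(AA^\top)^{-1}$. ∎

## Appendix B. Proofs

### B.1. Preparations

Replacing $\tau_\theta$ by $\iota_{\theta_0}\circ\tau_{\theta_0+\theta}$ changes neither velocity fields nor Hellinger distances. So when working at $\theta_0$ we assume $\theta_0=0$, $\tau_0=\mathrm{id}$ and $P_0=F$. We write $\mathcal J=\mathcal J_0$ and $\Lambda=(\Lambda_{X_j})_{j\le p}$.

Pointwise maximization, truncation and approximation give, for finite measures,
$$H^2(P',P)=\sup\Big\{\int\frac{\psi}{1+\psi}\,dP'-\int\psi\,dP:\ \psi>-1\text{ a test function}\Big\}. \tag{B.1}$$
In particular, $H$ is weakly lower semicontinuous. The use of (B.1) in the next proof is borrowed from the duality theory of Liero, Mielke and Savaré (2018).

**Lemma B.1.** *Let $(\sigma_s)_{0\le s\le1}$ be a smooth family of diffeomorphisms, and $Z_s=(\partial_x\sigma_s)^{-1}\partial_s\sigma_s$. Then*
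$$H^2(\sigma_1F,\sigma_0F)\le\tfrac14\int_0^1\mathcal I(F;Z_s)\,ds.$$

*Proof.* For $\varphi_s=\frac{\psi}{1+s\psi}\circ\sigma_s$ we have
$$\frac d{ds}\int\varphi_s\,dF=\int(Z_s\varphi_s-\varphi_s^2)\,dF\le\tfrac14\mathcal I(F;Z_s).$$
Integrate and use (B.1). ∎

**Lemma B.2.** *Let $\mathcal J(F)<\infty$.*

*(a) Let $\sigma_\theta$ be a smooth family with $\sigma_0=\mathrm{id}$ and velocities $X_j$ at $0$. If $H^2(\sigma_\theta F,F)\le\frac14\int(\theta^\top\Lambda)^2dF+o(|\theta|^2)$, then $\sigma_\theta F$ is $L_2$-differentiable at $0$ with derivative $\Lambda$.*

*(b) The families $e^{X_\theta}F$ and $E_sF$ are $L_2$-differentiable at $0$, with derivatives $\Lambda$ and $\Lambda^E=(\Lambda_{X_{i_j}})_{j\le N}$, respectively.*

*Proof.* (a) Let $\theta_n\to0$ with $\theta_n/|\theta_n|\to a$. Let $p_n,f$ be densities of $\sigma_{\theta_n}F,F$ with respect to a common measure $\mu$. The functions $g_n=(\sqrt{p_n}-\sqrt f)/|\theta_n|$ are bounded in $L_2(\mu)$. For test functions $\varphi$,
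$$2\int\varphi g_n\sqrt f\,d\mu=\frac1{|\theta_n|}\int(\varphi\circ\sigma_{\theta_n}-\varphi)\,dF+O(|\theta_n|)\to\int\varphi\,a^\top\Lambda\,dF .$$
By denseness, the left side has this limit for all $\varphi\in L_2(F)$. With $g=\frac12a^\top\Lambda\sqrt f$ we get $\langle g_n,g\rangle\to\|g\|^2\ge\limsup\|g_n\|^2$. Hence $g_n\to g$.

(b) The first family is covered by (a) and Lemma B.1. For the second, note that diffeomorphisms act isometrically on the Hilbert space of all $g\sqrt{d\mu}$. As $s\to0$, the image of $g\sqrt{dF}$ under $e^{sX_i}$ tends to $g\sqrt{dF}$. This is clear for test functions $g$, and follows for $g\in L_2(F)$ by denseness. Applying the $N$ factors of $E_s$ successively therefore adds their first-order terms, with a remainder $o(|s|)$. ∎

From now on $\|\cdot\|$ is the norm of $L_2(\lambda)$ when applied to functions. A diffeomorphism $\sigma$ acts unitarily by $U(\sigma)u=(u\circ\sigma^{-1})\sqrt{\operatorname{Jac}\sigma^{-1}}$. In the notation of Lemma B.1, test functions $u$ satisfy
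$$\tfrac d{ds}U(\sigma_s)u=-U(\sigma_s)\mathcal L_{Z_s}u,\qquad\mathcal L_Zu=Zu+\tfrac12(\operatorname{div}Z)u. \tag{B.2}$$
Put $U_\theta=U(\tau_\theta)$ and $V_\theta=U(e^{X_\theta})$. Let $\mathcal W(K)\subset L_2(\lambda)$ be the completion of $C_c^\infty(\operatorname{int}K)$ under $\|u\|_{\mathcal W}=\|u\|+\sum_{i\le p}\|X_iu\|$, and let
$$\Delta_K(\theta)=\sup\{\|U_\theta u-u\|:\ u\in\mathcal W(K),\ \|u\|_{\mathcal W}\le1\}.$$
This function of $\theta$ is lower semicontinuous.

Choose a signed kernel $\chi\in C_c^\infty(\operatorname{int}Q)$ with $\int\chi\,dt=1$ and $\int t\chi\,dt=0$. Following the idea of Hörmander (1967) to smooth along flows, define
$$S_ru=\int\chi(t)\,U(E_{rt})u\,dt .$$

**Lemma B.3.** *For $u\in C_c^\infty(\operatorname{int}K)$ and $r\le r_0$,*
$$\|S_ru-u\|+\|d(S_ru)\,Y_r\|\le Cr\|u\|_{\mathcal W}.$$

*Proof.* Write $U(E_{rt})u=vJ$, with $v(t,y)=u(E_{rt}^{-1}y)$ and a smooth factor $J=1+O(r)$. Telescoping over the $N$ flows gives $\|v(t,\cdot)-u\|\le Cr\|u\|_{\mathcal W}$. This bounds the first term.

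Differentiate $v(t,E_{rt}x)=u(x)$ in $t$. By (A.1), $d_yv\,Y_r=-\partial_tv\,A^+$, where $A^+$ is evaluated at $x=E_{rt}^{-1}y$. Integration by parts in $t$, column by column, gives
$$d(S_ru)\,Y_r=\int\chi\,v\,d_yJ\,Y_r\,dt+\int(v-u)\operatorname{div}_t(\chi JA^+)\,dt .$$
Here $u(y)$ could be subtracted because a divergence integrates to zero. Since $Y_r=O(r)$ and the divergence is bounded, both terms have norm at most $Cr\|u\|_{\mathcal W}$. ∎

The next lemma transfers estimates from test functions to arbitrary $F$. Its proof is a uniform version of the preservation of $L_2$-differentiability under marginalization (Le Cam and Yang, 1988).

**Lemma B.4.** *Let $K\Subset K'$, and let $F$ be carried by $K$ with $\mathcal J(F)<\infty$. There are $0\le u_\varepsilon\in C_c^\infty(\operatorname{int}K')$ such that $u_\varepsilon^2\lambda\to F$ weakly as $\varepsilon\to0$, and*
$$\|u_\varepsilon\|_{\mathcal W}\le C\sqrt{1+\mathcal J(F)},\qquad\omega(r):=\limsup_{\varepsilon\to0}\|S_ru_\varepsilon-u_\varepsilon\|=o(r).$$
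*The constant does not depend on $F$. In particular, by lower semicontinuity,*
$$H(P_\theta,F)\le C\sqrt{1+\mathcal J(F)}\;\Delta_{K'}(\theta). \tag{B.3}$$

*Proof.* For $\varepsilon\le1$ let $\gamma_\varepsilon(x,y)=c\,\varepsilon^k(\varepsilon^2+|x-y|^2)^{-k}$, where $c^{-1}=\int_{\mathbb R^k}(1+|z|^2)^{-k}dz$. The measures $\gamma_\varepsilon(x,\cdot)\lambda$ have uniformly bounded mass and tend weakly to $\delta_x$. Let
$$\Pi=F(dx)\,\gamma_\varepsilon(x,y)\,\lambda(dy).$$
Its second marginal has a smooth positive density $f_\varepsilon$, and $f_\varepsilon\lambda\to F$ weakly.

The image of $\Pi$ under $E_s\times E_s$ is $\Pi_s=(E_sF)(dx)\,w_s^2\,\gamma_\varepsilon\,\lambda(dy)$, where
$$w_s^2(x,y)=\Big(\frac{\varepsilon^2+|x-y|^2}{\varepsilon^2+|E_s^{-1}x-E_s^{-1}y|^2}\Big)^k\operatorname{Jac}E_s^{-1}(y).$$
The map $E_s^{-1}$ and its $s$-derivatives are Lipschitz in the space variable. Hence $w_s=1+\frac12s^\top c_\varepsilon+O(|s|^2)$ with $|c_\varepsilon|\le C$, uniformly in $x,y,\varepsilon$. By Lemma B.2(b),
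$$\big\|\sqrt{d\Pi_s}-\big(1+\tfrac12s^\top(\Lambda^E+c_\varepsilon)\big)\sqrt{d\Pi}\big\|=o(|s|)\quad\text{uniformly in }\varepsilon. \tag{B.4}$$
The second marginal of $\Pi_s$ has root density $U(E_s)\sqrt{f_\varepsilon}$, and marginalization does not increase $H$. Letting $s\to0$ along the axes gives $\|\mathcal L_{X_i}\sqrt{f_\varepsilon}\|\le C\sqrt{1+\mathcal J(F)}$ for $i\le p$.

Let $\eta>0$, and replace $\Lambda^E$ in (B.4) by a sufficiently close bounded function. We obtain functions $b_\varepsilon$, bounded uniformly in $\varepsilon$, with $H(\Pi_s,(1+s^\top b_\varepsilon)\Pi)\le\eta|s|$ for all $\varepsilon$ and all $|s|\le\delta(\eta)$. Let $\bar b_\varepsilon$ be the conditional expectation of $b_\varepsilon$ given $y$, which has the same bound. Passing to marginals and decreasing $\delta(\eta)$, we get
$$\big\|U(E_s)\sqrt{f_\varepsilon}-(1+\tfrac12s^\top\bar b_\varepsilon)\sqrt{f_\varepsilon}\big\|\le2\eta|s| .$$
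Put $s=rt$ and integrate against $\chi$. The linear term drops out, so $\sup_\varepsilon\|S_r\sqrt{f_\varepsilon}-\sqrt{f_\varepsilon}\|=o(r)$.

Finally let $u_\varepsilon=\zeta\sqrt{f_\varepsilon}$, where $0\le\zeta\in C_c^\infty(\operatorname{int}K')$ equals $1$ near $K$. Then $\|u_\varepsilon-\sqrt{f_\varepsilon}\|\to0$, and all assertions follow. ∎

### B.2. Upper and Lower Bounds

**Proposition B.5.** *Let $K\Subset K'$.*

*(a) $\Delta_K(\theta)\le C\rho_{K'}(|\theta|)$ for small $\theta\neq0$.*

*(b) Under (B), for $u\in C_c^\infty(\operatorname{int}K)$ and $|\theta|\le r\le r_0$,*
$$\|U_\theta u-V_\theta u\|\le2\|S_ru-u\|+C\frac{|\theta|^2}r\|u\|_{\mathcal W}.$$

*Proof.* Let $u\in C_c^\infty(\operatorname{int}K)$, $v=S_ru$ and $Z_s=\sum_j\theta_jD_{s\theta,j}$. For small $r_0$, all functions below are supported in $K'$. We use the pointwise bound $|Zv|\le|Z|_{x,r}\,|dv\,Y_r|$.

(a) If $\rho_{K'}(|\theta|)\ge r_0$, use $\Delta_K\le2$. Otherwise let $\rho_{K'}(|\theta|)<r\le r_0$. Then $|\theta|\le r$, and $|Z_s|_{x,r}\le p$ on $K'$. By (B.2) and Lemma B.3,
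$$\|U_\theta u-u\|\le2\|u-v\|+\int_0^1\|\mathcal L_{Z_s}v\|\,ds\le Cr\|u\|_{\mathcal W}.$$

(b) By (B), $|D_{r\vartheta,j}(x)|_{x,r}\le C/r$ for $\vartheta\in\mathbb D$ and $x\in K'$. Apply Lemma A.2 to $\vartheta\mapsto D_{r\vartheta,j}(x)$, with parameter $(x,r)$ and $Y=Y_r(x)$. It gives the same bound for the $\vartheta$-derivatives. Hence $|D_{\theta,j}-X_j|_{x,r}\le C|\theta|/r^2$ for $|\theta|\le r$. So $R_s=Z_s-X_\theta$ satisfies, on $K'$,
$$|R_s|_{x,r}\le C|\theta|^2/r^2,\qquad|\operatorname{div}R_s|\le C|\theta|^2,$$
the second bound by smoothness.

By Lemmas A.3(a) and B.3, the function $v_s=V_{(1-s)\theta}v$ satisfies $\|dv_s\,Y_r\|\le Cr\|u\|_{\mathcal W}$. By (B.2), $\frac d{ds}U_{s\theta}v_s=-U_{s\theta}\mathcal L_{R_s}v_s$. Integration gives $\|U_\theta v-V_\theta v\|\le C|\theta|^2r^{-1}\|u\|_{\mathcal W}$, and the claim follows. ∎

For the converse, we construct a distribution concentrated at scale $r$ near a given point. If the transformations hardly move it, the velocities must be small at most points of its support. Analyticity then makes them small at all points.

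**Proposition B.6.** *Let $K\Subset K'$. There is $C$ such that the following holds for all small $h>0$ and all $\delta>0$. If $\Delta_{K'}\le\delta$ on a subset of $h\mathbb D$ of at least half its volume, then $\rho_K(h)\le C\max(h,\delta)$.*

*Proof.* Choose balls $K\Subset K_1\Subset K_2\Subset K'$ and $\psi\in C_c^\infty(\operatorname{int}Q)$ with $\int\psi^2=1$. All constants will be independent of $h$, $\delta$, $r\le r_0$ and $x_0\in K_1$.

**A localized distribution.** Let $e(t)=E_{rt}(x_0)$ and $O=e(Q)$, so that $O\subset K_2$ for small $r_0$. Let $F$ be the image of $\psi^2dt$ under $e$. By (A.1),
$$\int rX_i\varphi\,dF=\int\partial_t(\varphi\circ e)\,A^+\mathsf x_i\,\psi^2\,dt=-\int(\varphi\circ e)\operatorname{div}_t(\psi^2A^+\mathsf x_i)\,dt .$$
The divergence is bounded by $C|\psi|$, so $\mathcal J(F)\le Cr^{-2}$. By (B.3), $H(P_\theta,F)\le C_0\Delta_{K'}(\theta)/r$.

Set $r=\max(h,4C_0\delta)$. We may assume $r\le r_0$, as otherwise the claim follows from $\rho_K\le1$. Total variation is bounded by $H$, and $H(\iota_\theta F,F)=H(F,P_\theta)$. So on at least half of $h\mathbb D$,
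$$\sup_T|\iota_\theta F(T)-F(T)|\le\tfrac14. \tag{B.5}$$

**Trajectories have bounded length inside $O$.** By (O), we can select $t=t(\theta,z,x_0,r)\in Q$ definably such that $e(t)=\iota_\theta z$, whenever $z\in K_2$ and $\iota_\theta z\in O$. Fix all arguments except $\theta_j$. Each coordinate of $t$ is bounded, and is $C^1$ and monotone on each of a uniformly bounded number of pieces. Therefore $\int|\partial_{\theta_j}t|\,d\theta_j\le C$. On these pieces, (2.1) and (A.1) give
$$-D_{\theta,j}(\iota_\theta z)=Y_r(\iota_\theta z)\,A\,\partial_{\theta_j}t .$$
Hence, along every segment in $h\mathbb D$ parallel to the $j$-th axis,
$$\int\mathbf 1_O(\iota_\theta z)\,|D_{\theta,j}(\iota_\theta z)|_{\iota_\theta z,r}\,d\theta_j\le C .$$
Put $\Phi(\theta,y)=h\sum_j|D_{\theta,j}(y)|_{y,r}$. Integrating over the segments and over $F(dz)$ gives
$$\frac1{\operatorname{vol}(h\mathbb D)}\int_{h\mathbb D}\int_O\Phi(\theta,y)\,(\iota_\theta F)(dy)\,d\theta\le C_1 .$$

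**A bound on a set of fixed volume.** By Markov's inequality, on at least a quarter of $h\mathbb D$ the inner integral is at most $4C_1$ and (B.5) holds. For such $\theta$, the set $\{y\in O:\Phi(\theta,y)>16C_1\}$ has $\iota_\theta F$-measure at most $\frac14$, hence $F$-measure at most $\frac12$. Since $F(O)=1$ and $\psi$ is bounded, the set
$$T=\{(t,\vartheta)\in Q\times\mathbb D:\ \Phi(h\vartheta,e(t))\le16C_1\}$$
has volume at least a fixed $\kappa>0$.

**A bound everywhere.** The function
$$g(t,\vartheta;x_0,r,h)=(\partial_xE_{rt}(x_0))^{-1}D_{h\vartheta,j}(E_{rt}(x_0))$$
is analytic in all variables, including at $r=0$ and $h=0$. By (A.2), $h|g|_{x_0,r}\le C$ on $T$. Lemma A.2, with $Y=Y_r(x_0)$, extends this bound to $Q\times\mathbb D$. By (A.2) again, $\Phi(h\vartheta,e(t))\le C$ on $Q\times\mathbb D$.

For small $r_0$, every $y\in K$ equals $E_{rt}(x_0)$ for some $t\in Q$ and $x_0\in K_1$. So $\Phi\le C$ on $h\mathbb D\times K$, which gives $\rho_K(h)\le Cr$. ∎

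**Corollary B.7.** *Let $K\Subset K'$ and $0<h_n\to0$. Suppose that $\sqrt n\,H(P_{h_nt},F)$ is bounded for each $t\in\mathbb D$ and each $F\ll\lambda$ carried by $K'$ with $\mathcal J(F)<\infty$. Then $\rho_K(h_n)=O(\max(h_n,n^{-1/2}))$.*

*Proof.* For test functions $u$ and $\varphi$, and $i\le p$,
$$\int(X_i\varphi)\,u_+^2\,d\lambda=-2\int\varphi\,u_+\,\mathcal L_{X_i}u\,d\lambda .$$
This extends to $u\in\mathcal W(K')$ by continuity. So $u_+^2\lambda$ and $u_-^2\lambda$, normalized unless they vanish, have finite information. By hypothesis, $\sqrt n\,\|U_{h_nt}u-u\|$ is then bounded for each $u\in\mathcal W(K')$ and each $t\in\mathbb D$.

By Banach–Steinhaus, $\sup_n\sqrt n\,\Delta_{K'}(h_nt)<\infty$ for each $t$. This supremum is measurable in $t$, so it is at most some $L$ on half of $\mathbb D$. Apply Proposition B.6 with $\delta=L/\sqrt n$. ∎

### B.3. Proof of the Main Theorem

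**1 ⇒ 2.** This is the usual log-likelihood expansion (Rieder, 1994, Thm. 2.3.5).

**2 ⇒ 3.** Under LAN the log-likelihood ratios are bounded in $F^n$-probability. So the affinities $(1-\frac12H^2(P_{t/\sqrt n},F))^n$ stay away from zero for large $n$.

**3 ⇒ 4.** Corollary B.7 gives $\rho_K(n^{-1/2})=O(n^{-1/2})$ for each $K$. As $\rho_K$ is nondecreasing, $\rho_K(h)=O(h)$.

**4 ⇒ 1.** Let $\mathcal J(F)<\infty$. Apply Proposition B.5(b) to the functions $u_\varepsilon$ of Lemma B.4, and let $\varepsilon\to0$. By lower semicontinuity,
$$H(P_\theta,e^{X_\theta}F)\le2\omega(r)+C_F|\theta|^2/r,\qquad|\theta|\le r\le r_0 .$$
For fixed $\eta\in(0,1)$ take $r=|\theta|/\eta$. Since $\omega(r)=o(r)$,
$$\limsup_{\theta\to0}H(P_\theta,e^{X_\theta}F)/|\theta|\le C_F\,\eta .$$
Thus $H(P_\theta,e^{X_\theta}F)=o(|\theta|)$. By Lemma B.2(b), the model is $L_2$-differentiable with derivative $\Lambda$. ∎

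### B.4. Proof of Theorem 4.2

The function $\rho_K$ is definable and satisfies $h\le\rho_K(h)\le1$. So (O) provides $\alpha_K$. Part (a) follows from (B.3) and Proposition B.5(a), applied with a ball between $K$ and $K'$.

Suppose that (b) fails. Then the hypothesis of Corollary B.7 holds, so $h_n^{\alpha_K}=O(\max(h_n,n^{-1/2}))$. Some $X_i$, $i\le p$, does not vanish identically, and by analyticity it does not vanish on all of $\operatorname{int}K'$. Choose $F=u^2\lambda$ with $u\in C_c^\infty(\operatorname{int}K')$, and a test function $\varphi$, such that $\int X_i\varphi\,dF\ne0$. For the $i$-th unit vector $t$ and small $h$, we then have $H(P_{ht},F)\ge ch$ with $c>0$. Hence $h_n=O(n^{-1/2})$. So $\sqrt n\,h_n^{\alpha_K}$ is bounded, a contradiction. ∎

### B.5. Proofs of Section 6

*Proof of Theorem 6.1.* Fix $\theta_1\in\Theta$ and $x_0\in\operatorname{supp}F$, and use an analytic chart centered at $x_0$. Let $\mathcal M\subset\mathbb R\{x\}^k$ consist of the germs of vector fields $Z$ such that $\mathcal I(F;\zeta Z)<\infty$ for all test functions $\zeta$ supported in some neighborhood of $x_0$. By (2.2), $\mathcal M$ is a module over $\mathbb R\{x\}$.

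By Dickson's lemma, there are finitely many $Z_l\in\mathcal M$ such that the initial monomial of each nonzero element of $\mathcal M$ is a multiple of that of some $Z_l$. Apply (Div) in the variables $(x,\theta-\theta_1)$. On a product of small open cubes $\Omega\times W$ it gives
$$D_{\theta,j}(x)=\sum_lc_{jl}(x,\theta)Z_l(x)+R_j(x,\theta).$$
For fixed $\theta\in W$, no $x$-monomial of $R_j(\cdot,\theta)$ is a multiple of the initial monomial of any $Z_l$. So $R_j(\cdot,\theta)$ lies in $\mathcal M$ only if it is zero. Shrink $\Omega$ and $W$ so that all series converge near the closure of $\Omega\times W$, and so that $\mathcal I(F;\zeta Z_l)<\infty$ for all $\zeta\in C_c^\infty(\Omega)$.

Cover $\operatorname{supp}F$ by finitely many such sets $\Omega_\nu$, with a common $W$. Choose $\zeta_\nu\in C_c^\infty(\Omega_\nu)$ with sum $1$ near $\operatorname{supp}F$. The function
$$g(\theta)=\sum_{\nu,j}\int_{\Omega_\nu}|R_{\nu j}(x,\theta)|^2dx$$
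is analytic on $W$.

If $\theta\in\Theta_F\cap W$, then by (2.2) the germs of the $D_{\theta,j}$ lie in each $\mathcal M_\nu$. So do those of the $R_{\nu j}(\cdot,\theta)$, and hence $g(\theta)=0$.

Conversely, let $g(\theta)=0$. Then $D_{\theta,j}=\sum_{\nu,l}c_{\nu jl}(\cdot,\theta)\zeta_\nu Z_{\nu l}$ near $\operatorname{supp}F$. By (2.2), this field has the score
$$\sum_{\nu,l}\Big(c_{\nu jl}(\cdot,\theta)\,\Lambda_{\zeta_\nu Z_{\nu l}}-\zeta_\nu\,Z_{\nu l}\,c_{\nu jl}(\cdot,\theta)\Big),$$
where the terms with index $\nu$ vanish outside $\operatorname{supp}\zeta_\nu$. Hence $\theta\in\Theta_F$.

The last expression defines an analytic map from all of $W$ into $L_2(F)$. The Gram matrix of these maps, $j\le p$, is the asserted extension of $\mathcal I_\theta(F)$. ∎

*Proof of Corollary 6.2.* **1 ⇒ 2.** An analytic function on a connected open set either vanishes identically or has a null zero set, which is discrete if $p=1$. So by Theorem 6.1, the interior of $\Theta_F$ is nonempty and closed in $\Theta$. Hence $\Theta_F=\Theta$, and $\mathcal I_\theta(F)$ is analytic.

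**2 ⇒ 3.** Normalize the given parameter to $0$. By Lemma B.1,
$$H^2(P_\theta,F)\le\tfrac14\int_0^1\theta^\top\mathcal I_{s\theta}(F)\theta\,ds=\tfrac14\theta^\top\mathcal I_0(F)\theta+o(|\theta|^2).$$
Now apply Lemma B.2(a).

**3 ⇒ 4** is again the log-likelihood expansion.

**4 ⇒ 1.** Normalize any given parameter to $0$, and let $t$ be the $j$-th unit vector. As in Section B.3, $P'_n=P_{t/\sqrt n}$ satisfies $\sqrt n\,H(P'_n,F)\le C$. By Cauchy–Schwarz,
$$\sqrt n\,\Big|\int\varphi\,d(P'_n-F)\Big|\le C\Big(2\int\varphi^2\,d(P'_n+F)\Big)^{1/2}.$$
Letting $n\to\infty$ gives $\mathcal I(F;X_j)\le4C^2$. ∎
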